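# The Exact Minimax Rate of $m$-Set Adversarial Bandits with Winner Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the minimax regret of $m$-set adversarial bandits in which the learner observes the sum of the rewards and the index of a Plackett-Luce winner. The result covers every number of arms $K$, subset size $m<K$, and horizon $T$. For long horizons, the rate is $m\sqrt{KT}$ when $m\le K/2$, which closes the logarithmic gap left by Cesa-Bianchi and Papini (2026). When $m>K/2$ the rate is $(K-m)\sqrt{KT\log\frac{K}{K-m}}$, which can be polynomially smaller than their upper bound. We also find the optimal high-probability regret, and the optimal regret against adaptive adversaries. All upper bounds hold for constrained action spaces, and all results extend to random-arm feedback.

## 1 INTRODUCTION

In an $m$-set adversarial bandit, a learner repeatedly chooses $m$ out of $K$ base arms and earns the sum of their rewards. The two classical feedback models reveal either this sum (full-bandit) or each of its terms (semi-bandit). Cesa-Bianchi and Papini (2026) introduced a model between the two, called FB+WF (Full Bandit plus Winner Feedback). Here the learner sees the sum together with the index of one played arm, drawn with probability proportional to its reward. One may think of a platform that measures the overall value of a slate and records which item was clicked.

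Their main result places the minimax regret against oblivious adversaries between $\Omega(m\sqrt{KT})$ and $\mathcal O(m\sqrt{KT\log(K/m)})$, where the lower bound requires $K\ge 2m$. They leave open whether the logarithm can be removed, and whether constrained action spaces can be handled.

We answer both questions positively, as part of a characterization that holds for all values of the parameters. Let $d=K-m$ and $s=\min\{m,d\}$. Our main result is that, for all $1\le m<K$ and $T\ge1$, the minimax regret of FB+WF is

$$
\Theta\left(s\,\min\left\{T,\ \sqrt{KT\log\frac{eK}{d}}\right\}\right).
$$

Thus no logarithm is needed when $m\le K/2$, while a different logarithm is unavoidable when almost all arms are played. For $m=K-1$, the previous upper bound is of order $K\sqrt T$ and the true rate is $\sqrt{KT\log K}$. We also show that a guarantee at confidence $1-\delta$ costs an additive term of order exactly $\sqrt{sKT\log(1/\delta)}$, until the regret reaches the trivial order $sT$.

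We then consider two related models. Against adaptive adversaries, the rate is given by the same formula with $\log(eK/s)$ in place of $\log(eK/d)$. For $m\le K/2$, the factor $\sqrt{\log(K/m)}$ is therefore precisely the price of adaptivity. Under the random-arm feedback of Alatur et al. (2020), all rates coincide with those of FB+WF. Table 1 compares our results with previous ones.

| Feedback | Adversary | Range | Previous bounds | **This paper** |
|---|---|---|---|---|
| FB+WF | Oblivious | $m\le K/2$ | $\Omega(m\sqrt{KT})$, $\mathcal O\big(m\sqrt{KT\log\frac Km}\big)$ | $\Theta(m\sqrt{KT})$ (Thms. 1, 2) |
| FB+WF | Oblivious | $m>K/2$ | $\mathcal O(K\sqrt{dT})$ | $\Theta\big(d\sqrt{KT\log\frac Kd}\big)$ (Thms. 1, 2) |
| Random-arm | Oblivious | $m\le K/2$ | $\Omega(m\sqrt{KT})$, $\mathcal O(m\sqrt{KT\log K})^\dagger$ | $\Theta(m\sqrt{KT})$ (Thm. 4) |
| Random-arm | Oblivious | $m>K/2$ | $\mathcal O(m\sqrt{KT\log K})^\dagger$ | $\Theta\big(d\sqrt{KT\log\frac Kd}\big)$ (Thm. 4) |
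| Either | Adaptive | all $m$ | | $\Theta\big(s\sqrt{KT\log\frac Ks}\big)$ (Thms. 3, 4) |

*Table 1: Expected regret for $T\ge K\log(eK)$. Bounds marked $\dagger$ are from Alatur et al. (2020). The other previous bounds are from Cesa-Bianchi and Papini (2026).*

**Technical challenges.** Winner feedback gives non-negative estimates of rewards, whereas the usual logarithm-free analysis needs non-negative estimates of losses. A single large reward estimate can destabilize the update. Forced exploration prevents this, but its cost depends on the action space. We instead smooth the importance weights and add a bonus. The smoothing is chosen so that one bonus covers both the bias and the variance of the estimates, at a cost that scales with the number $d$ of unplayed arms.

For the lower bounds, we need to control the information carried by the feedback when many arms are perturbed at once. We multiply a fixed reward vector by a common random scalar. The winner is then independent of the sum, and the KL divergence splits into two elementary terms.

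## 2 RELATED WORKS

The closest work is Cesa-Bianchi and Papini (2026). From it we take the idea of crediting the whole observed sum to the winner. We also use their comparison between two instances that differ in one random arm, which they adapt from Ito et al. (2019). Noise shared by all arms appears in both papers and in Cohen et al. (2017).

For semi-bandit feedback, Audibert et al. (2014) obtained regret $\mathcal O(\sqrt{mKT})$. Zimmert et al. (2019) introduced the hybrid regularizer that we use, and showed that the semi-bandit rate for $m>K/2$ is $d\sqrt{T\log(K/d)}$. Their loss estimates are bounded below by $-1$ and require the individual rewards. Our bonus is in the spirit of Exp3.P (Auer et al., 2002), and our smoothing is a variant of implicit exploration (Kocák et al., 2014; Neu, 2015).

For $m=1$, FB+WF is the ordinary $K$-armed bandit, and our rates reduce to known ones. Against oblivious adversaries, the upper bounds are due to Audibert and Bubeck (2010), and the lower bounds to Auer et al. (2002) and Gerchinovitz and Lattimore (2016).

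Bacchiocchi et al. (2026) determined the high-probability regret of $m$-set bandits with full-bandit feedback against adaptive adversaries. In particular, they showed that a factor $\sqrt{\log K}$ is necessary when $m=1$. Our adaptive lower bound uses their adversary, which withdraws the advantage of an arm once it has been played often, and their change-of-measure argument. Their results do not imply ours for general $m$: their lower bound concerns poorer feedback, and their upper bound, rescaled to our rewards, is larger than ours by a factor $m/\sqrt s\ge\sqrt m$.

**Notation.** We write $[K]=\{1,\dots,K\}$. The vector $\mathbf 1_G$ is the incidence vector of $G\subseteq[K]$, and $\mathbf 1=\mathbf 1_{[K]}$. For $w\in\mathbb R^K$, let $w(S)=\sum_{i\in S}w(i)$. Inequalities between vectors are coordinatewise, and logarithms are natural. Throughout,

$$
d=K-m,\qquad s=\min\{m,d\},\qquad L=\log\frac{eK}{d},\qquad \Phi(H)=\min\big\{sT,\sqrt{sKTH}\big\}.
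$$

Note that $L\ge1$ and $s^2\le md\le sK$.

## 3 PROBLEM STATEMENT

Fix $1\le m<K$ and $T\ge1$. The action space $\mathcal A$ is a nonempty family of $m$-subsets of $[K]$, which we identify with their incidence vectors. It is *complete* if it contains all $m$-subsets.

In round $t$, the adversary sets $r_t\in[0,1]^K$ and the learner plays $S_t\in\mathcal A$, with incidence vector $a_t$. The learner observes $Y_t=(Z_t,I_t)$, where $Z_t=r_t(S_t)$ and the winner $I_t$ equals $i\in S_t$ with probability $r_t(i)/r_t(S_t)$. If $r_t(S_t)=0$, the winner is uniform on $S_t$. The realized and expected regret are

$$
\mathrm{Reg}_T=\max_{a\in\mathcal A}\sum_{t=1}^T\langle a-a_t,r_t\rangle,\qquad R_T=\mathbb E[\mathrm{Reg}_T].
$$

Any two actions satisfy $|S\setminus S'|\le s$, so $\mathrm{Reg}_T\le sT$.

An *oblivious* adversary fixes all rewards in advance. An *adaptive* adversary may choose $r_t$ based on rounds $1,\dots,t-1$, but does not see the learner's draw in round $t$. We write $\mathbb E_t$ for the expectation conditional on the first $t-1$ rounds and on $r_t$. The upper bounds use only the following properties of the feedback:

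$$
0\le Z_t\le m,\qquad \mathbb E_t\big[Z_t\,\mathbb I\{I_t=i\}\mid S_t\big]=a_t(i)\,r_t(i)\quad\text{for all }i\in[K].\tag{1}
$$

## 4 REGRET IN THE FB+WF MODEL

This section gives an algorithm for arbitrary action spaces and bounds its regret against oblivious adversaries. We then show that the bounds are optimal for the complete action space.

### 4.1 Algorithm

We run Follow the Regularized Leader with a regularizer from the hybrid family of Zimmert et al. (2019):

$$
F(x)=\sum_{i=1}^Kf(x(i)),\qquad f(y)=-2\sqrt y+(1-y)\log(1-y).
$$

Given the marginals $x_t$ and a parameter $\gamma\in(0,1/2]$, define

$$
\pi_t(i)=x_t(i)+\gamma(1-x_t(i)),\qquad \widehat r_t(i)=\frac{Z_t\,\mathbb I\{I_t=i\}}{\pi_t(i)},\qquad h_t(i)=\frac{1-x_t(i)}{\pi_t(i)}.\tag{2}
$$

We will often use that $\pi_t(i)\ge\max\{x_t(i),\gamma\}$.

> **Algorithm 1: Hybrid-W**
>
> **Input:** $\eta>0$ and $\gamma\in(0,1/2]$.
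>
> For $t=1,\dots,T$:
> 1. Compute $x_t=\arg\max_{x\in\mathrm{Conv}(\mathcal A)}\big\{\sum_{\tau<t}\langle x,g_\tau\rangle-F(x)/\eta\big\}$.
> 2. Play a random $a_t\in\mathcal A$ with mean $x_t$.
> 3. Observe $(Z_t,I_t)$ and compute $\widehat r_t$ and $h_t$ by (2).
> 4. Set $g_t=\widehat r_t+2\gamma h_t$.

For the complete action space, Step 1 reduces to a search for one Lagrange multiplier, and Step 2 takes $\mathcal O(K\log K)$ time (Zimmert et al., 2019).

### 4.2 Regret Upper Bound

We begin with the estimator. Relative to a comparator $a$, both its bias and its second moment are controlled by $\langle a,h_t\rangle$.

**Lemma 1.** *Fix $a\in\mathcal A$ and let $X_t=\langle a-x_t,\widehat r_t\rangle$. Against any adaptive adversary:*

*(a) $0\le\gamma h_t(i)\le1$, $\ \langle x_t,h_t\rangle\le d$, and $\mathbb E_t[\widehat r_t(i)^2]\le m/\pi_t(i)$;*

*(b) $\langle a-x_t,r_t\rangle\le\mathbb E_t[X_t]+\gamma\langle a,h_t\rangle$;*

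*(c) $X_t\ge-m$ and $\mathbb E_t[X_t^2]\le m(\langle a,h_t\rangle+d)$.*

*Proof.* We have $\gamma h_t(i)=1-x_t(i)/\pi_t(i)\in[0,1]$ and $\langle x_t,h_t\rangle\le\sum_i(1-x_t(i))=d$. By (1),

$$
\mathbb E_t[\widehat r_t(i)]=\frac{x_t(i)r_t(i)}{\pi_t(i)}=r_t(i)\big(1-\gamma h_t(i)\big),\qquad \mathbb E_t[\widehat r_t(i)^2]\le\frac{m\,x_t(i)r_t(i)}{\pi_t(i)^2}\le\frac m{\pi_t(i)}.
$$

This proves (a). Part (b) follows from

$$
\langle a-x_t,r_t\rangle-\mathbb E_t[X_t]=\gamma\sum_i(a(i)-x_t(i))\,r_t(i)h_t(i)\le\gamma\langle a,h_t\rangle.
$$

For (c), only coordinate $I_t$ of $\widehat r_t$ can be nonzero. Hence $X_t\ge-Z_tx_t(I_t)/\pi_t(I_t)\ge-m$, and

$$
\mathbb E_t[X_t^2]\le m\sum_i\frac{(a(i)-x_t(i))^2}{\pi_t(i)}.
$$

A summand with $a(i)=1$ is at most $h_t(i)$. Each of the $d$ remaining summands is at most $1$. ∎

**Theorem 1.** *Let $\mathcal A$ be any action space and let $H\ge sL$. Run Hybrid-W with*

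$$
\eta=\sqrt{\frac{L}{10mT}},\qquad\gamma=\min\left\{\frac12,\sqrt{\frac{mH}{dT}}\right\}.
$$

*Against any oblivious adversary,*

$$
R_T\le23\,\Phi(H)\qquad\text{and}\qquad\Pr\big(\mathrm{Reg}_T>26\,\Phi(H)\big)\le e^{-H}.
$$

*In particular, the choice $H=sL$ gives*

$$
R_T\le23\,s\min\left\{T,\sqrt{KT\log\frac{eK}{K-m}}\right\}\le30\,m\sqrt{KT}.
$$

*Proof Sketch.* The Tsallis part of $F$ tolerates positive estimates as long as $\eta g_t(i)\sqrt{x_t(i)}$ is small, and smoothing ensures this. The Shannon part makes the stability term proportional to $d$. The bonus adds $2\gamma\langle a,h_t\rangle$ to the comparator's estimated reward. By Lemma 1, half of this cancels the bias, and the other half cancels the variance term of an exponential supermartingale. Appendix A contains the full proof.

### 4.3 Regret Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all $1\le m<K$ and $T\ge1$, and every learner on the complete action space.*

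*(i) Some oblivious adversary forces $R_T\ge\Phi(sL)/1920$.*

*(ii) For each $\delta\in(0,1/100]$, some oblivious adversary forces*

$$
\Pr\Big(\mathrm{Reg}_T\ge c\,\Phi\big(sL+\log\tfrac1\delta\big)\Big)>\delta.
$$

*Proof Sketch.* The rewards are $r_t=U_tw$, where $-\log U_t$ has a Gamma distribution. Raising $k$ played coordinates of $w$ by $\varepsilon$ costs $\mathcal O(k\varepsilon^2/m)$ in KL divergence. We hide good arms when $m\le K/2$ and bad arms otherwise. In the second case, an uninformed learner excludes a given arm with probability $\mathcal O(d/K)$. Raising this probability to $5/6$ requires divergence $\Omega(L)$, which explains the logarithm. The confidence term comes from perturbing $s$ arms at once. Appendix B contains the full proof.

Theorems 1 and 2 show that the minimax expected regret is $\Theta(\Phi(sL))$. They also show that the best bound achievable with probability $1-\delta$ is $\Theta(\Phi(sL+\log(1/\delta)))$.

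**Remark.** For $2\le m\le K/2$ and $T>K/27$, the order of the bound in part (i) is due to Cesa-Bianchi and Papini (2026). Comparing our rates with Zimmert et al. (2019), we see that for long horizons FB+WF is harder than semi-bandit by a factor $\Theta(\sqrt m)$ for every $m<K$.

## 5 REGRET IN RELATED MODELS

We now change first the adversary and then the feedback. Both theorems are proved in Appendix C. Let $L'=\log(eK/s)\ge L$.

**Theorem 3.** *Consider FB+WF with adaptive adversaries, and let $\delta\in(0,1/100]$ and $H_\delta=sL'+\log(1/\delta)$.*

*(i) On any action space, Hybrid-W tuned as in Theorem 1 satisfies $R_T\le26\,\Phi(sL')$ if $H=sL'$. If $H=H_\delta$, it satisfies $\Pr(\mathrm{Reg}_T>26\,\Phi(H_\delta))\le\delta$.*

*(ii) On the complete action space, for every learner, some adversary forces $R_T\ge c'\Phi(sL')$ and some adversary forces $\Pr(\mathrm{Reg}_T\ge c'\Phi(H_\delta))>\delta$. Here $c'>0$ is an absolute constant.*

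*Proof Sketch.* The upper bound adds a union bound over comparators to the proof of Theorem 1. For the lower bound, we follow Bacchiocchi et al. (2026) and let each good arm lose its advantage after about $mT/K$ plays. We hide about $\sqrt{mK}$ good arms. The learner gains little from them, yet with constant probability $m$ of them keep their advantage until the end.

In the random-arm model of Alatur et al. (2020), the learner observes only $(I_t,r_t(I_t))$, where $I_t$ is uniform on $S_t$.

**Theorem 4.** *Theorems 1, 2 and 3 hold with the same constants under random-arm feedback, when Hybrid-W is run with $Z_t=m\,r_t(I_t)$.*

## 6 CONCLUSION

For FB+WF and random-arm feedback, we have determined the minimax regret up to absolute constants, in expectation and with high probability, against both oblivious and adaptive adversaries. We have not optimized the constants, and our tuning uses the horizon and the confidence level. The lower bounds concern the complete action space, so particular constrained spaces may admit smaller regret. We have not addressed the model in which the utility is the winner's reward, where the bounds of Cesa-Bianchi and Papini (2026) differ by a factor of order $2^{m/2}$.

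## A Proof of Theorem 1

Let $v=d\sqrt{m/K}$. The function $y\mapsto\sqrt y\,(1-y)$ is concave, so Jensen's inequality gives

$$
\sum_i\sqrt{x(i)}\,(1-x(i))\le v\qquad\text{for all }x\in\mathrm{Conv}(\mathcal A).\tag{3}
$$

Define

$$
B_t=5\eta\sum_ix_t(i)^{3/2}(1-x_t(i))\,\widehat r_t(i)^2.
$$

We first bound the regret on the estimated rewards.

**Lemma 2.** *Suppose $64\eta^2m^2\le\gamma\le1/2$. Then $0\le B_t\le m$ and $\mathbb E_t[B_t]\le5\eta mv$. Moreover, for all $a\in\mathcal A$,*

$$
\sum_{t=1}^T\langle a-x_t,g_t\rangle\le\frac{3vL}\eta+20\eta vT+\sum_{t=1}^TB_t.
$$

*Proof.* At most one term of $B_t$ is nonzero, and $x_t(i)^{3/2}/\pi_t(i)^2\le\gamma^{-1/2}$. Hence $B_t\le5\eta m^2/\sqrt\gamma\le m$. The bound on $\mathbb E_t[B_t]$ follows from Lemma 1(a) and (3).

**Step 1 (regret decomposition).** Call arm $i$ *free* if $a(i)$ is not constant over $a\in\mathcal A$. The other coordinates are constant on $\mathrm{Conv}(\mathcal A)$, so they do not contribute to differences between its points.

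Every free coordinate of $x_t$ lies in $(0,1)$. Otherwise, since $f'(0^+)=-\infty$ and $f'(1^-)=+\infty$, a small move toward the average of $\mathcal A$ would increase the objective.

Let $\Psi_t$ be the objective maximized by $x_t$, for $t\le T+1$. Let $D(z,y)=f(z)-f(y)-(z-y)f'(y)$. First-order optimality of $x_t$ gives

$$
\Psi_{t+1}(x_{t+1})-\Psi_t(x_t)\le\langle x_{t+1},g_t\rangle-\frac1\eta\sum_{i\text{ free}}D(x_{t+1}(i),x_t(i)).
$$

Summing over $t$ and using $\Psi_{T+1}(a)\le\Psi_{T+1}(x_{T+1})$, we obtain

$$
\sum_t\langle a-x_t,g_t\rangle\le\frac{F(a)-F(x_1)}\eta+\sum_t\sum_{i\text{ free}}\ \sup_{z\in(0,1)}\left\{(z-x_t(i))g_t(i)-\frac{D(z,x_t(i))}\eta\right\}.\tag{4}
$$

**Step 2 (range of the regularizer).** We have $F(a)=-2m$, and $F(x_1)\ge Kf(m/K)$ by convexity. Therefore

$$
F(a)-F(x_1)\le2(\sqrt{mK}-m)+d\log\frac Kd.
$$

For the first term, $\sqrt{mK}-m=d\sqrt m/(\sqrt K+\sqrt m)\le v$. For the second, $\log(K/d)\le m/d$ implies

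$$
\log\frac Kd=\frac dK\log\frac Kd+\frac mK\log\frac Kd\le\frac mKL\le\sqrt{\frac mK}\,L.
$$

Hence $F(a)-F(x_1)\le2v+vL\le3vL$.

**Step 3 (stability).** Fix $t$ and a free arm $i$, and write $x=x_t(i)$ and $g=g_t(i)$. Since $0\le g\le(m+2\gamma)/\pi_t(i)\le2m/\pi_t(i)$, we have

$$
\eta g\sqrt x\le\frac{2\eta m}{\sqrt\gamma}\le\frac14.
$$

The supremum in (4) is attained at the point $z\ge x$ where

$$
\eta g=f'(z)-f'(x)=x^{-1/2}-z^{-1/2}+\log\frac{1-x}{1-z}.
$$

The logarithm is non-negative, so $z^{-1/2}\ge\frac34x^{-1/2}$. Equivalently, $z^{3/2}\le\frac{64}{27}x^{3/2}$.

The minimum of $1-y+2y^{3/2}$ on $[0,1]$ is $26/27$, attained at $y=1/9$. Thus, for $y\in[x,z]$,

$$
f''(y)=\frac{1-y+2y^{3/2}}{2y^{3/2}(1-y)}\ge\frac{13}{64\,x^{3/2}(1-x)}\ge\frac1{5x^{3/2}(1-x)}.
$$

By Taylor's theorem, the supremum is at most

$$
(z-x)g-\frac{(z-x)^2}{10\eta x^{3/2}(1-x)}\le\frac52\,\eta\,x^{3/2}(1-x)\,g^2.
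$$

Lemma 1(a) gives $g^2\le2\widehat r_t(i)^2+8$. By (3), the sum over $i$ in (4) is therefore at most $B_t+20\eta v$. ∎

The next lemma is shared by the oblivious and adaptive analyses.

**Lemma 3.** *Tune Hybrid-W as in Theorem 1 and suppose $T>49KH/s$. Let $\beta=\gamma/(3m)$. Then $H/\beta\le3\Phi(H)$. Moreover, against any adaptive adversary, for each $a\in\mathcal A$ there is a random variable $M(a)$ such that*

$$
\sum_{t=1}^T\langle a-a_t,r_t\rangle\le23\,\Phi(H)+M(a),\qquad\mathbb E\big[e^{\beta M(a)}\big]\le1.
$$

*Proof.* **Step 1 (parameters).** The assumption on $T$ gives $\Phi(H)=\sqrt{sKTH}$ and $mH/(dT)<1/49$. Hence $\gamma=\sqrt{mH/(dT)}$. Using $md\le sK$ and $H\ge sL$,

$$
\frac\gamma{64\eta^2m^2}=\frac1{6.4L}\sqrt{\frac{TH}{md}}\ge\frac{7H}{6.4\,sL}\ge1.
$$

So Lemma 2 applies. Also, $H/\beta=3\sqrt{mdTH}\le3\Phi(H)$.

**Step 2 (supermartingale).** Let $\zeta_t=\langle x_t-a_t,r_t\rangle$. Then $\mathbb E_t[\zeta_t]=0$, and $|\zeta_t|\le s$ because $x_t$ is a convex combination of actions. With $X_t$ as in Lemma 1, define

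$$
\xi_t=B_t+\zeta_t-X_t,\qquad M(a)=\sum_{t=1}^T\big(\xi_t-\mathbb E_t[\xi_t]-\beta\,\mathbb E_t[\xi_t^2]\big).
$$

Lemmas 1 and 2 give $\xi_t\le3m$, so $\beta\xi_t\le1$. Since $e^y\le1+y+y^2$ for $y\le1$,

$$
\mathbb E_t[e^{\beta\xi_t}]\le\exp\big(\beta\,\mathbb E_t[\xi_t]+\beta^2\,\mathbb E_t[\xi_t^2]\big).
$$

Iterating over $t$ yields $\mathbb E[e^{\beta M(a)}]\le1$.

Next, we have $\xi_t^2\le3(B_t^2+\zeta_t^2+X_t^2)$, with $B_t^2\le mB_t$ and $\zeta_t^2\le md$. Together with Lemma 1(c), this gives

$$
\beta\,\mathbb E_t[\xi_t^2]\le\gamma\big(\mathbb E_t[B_t]+2d+\langle a,h_t\rangle\big).\tag{5}
$$

**Step 3 (regret bound).** By Lemma 1(b),

$$
\sum_t\langle a-a_t,r_t\rangle\le\sum_t\big(\mathbb E_t[X_t]+\gamma\langle a,h_t\rangle+\zeta_t\big).
$$

Let $C=3vL/\eta+20\eta vT+2\gamma dT$. Substituting $g_t=\widehat r_t+2\gamma h_t$ in Lemma 2 and using $\langle x_t,h_t\rangle\le d$, we get

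$$
0\le C+\sum_t\big(B_t-X_t-2\gamma\langle a,h_t\rangle\big).
$$

We add these two inequalities and use $\mathbb E_t[X_t]=\mathbb E_t[B_t]-\mathbb E_t[\xi_t]$:

$$
\begin{aligned}
\sum_t\langle a-a_t,r_t\rangle&\le C+M(a)+\sum_t\big(\beta\,\mathbb E_t[\xi_t^2]+\mathbb E_t[B_t]-\gamma\langle a,h_t\rangle\big)\\
&\le C+M(a)+10\eta mvT+2\gamma dT\\
&\le\frac{3vL}\eta+30\eta mvT+4\gamma dT+M(a).
\end{aligned}
$$

The second line uses (5) and $\mathbb E_t[B_t]\le5\eta mv$. In the last line, the first two terms sum to $6\sqrt{10}\,v\sqrt{mTL}$. Since $v\sqrt m=md/\sqrt K\le s\sqrt K$, this is at most $19s\sqrt{KTL}\le19\Phi(H)$. The third term equals $4\sqrt{mdTH}\le4\Phi(H)$. ∎

*Proof of Theorem 1.* If $T\le49KH/s$, then $\mathrm{Reg}_T\le sT\le7\Phi(H)$ and both bounds hold.

Otherwise, apply Lemma 3 to a best action $a^*$, which is deterministic for an oblivious adversary. Jensen's inequality gives $\mathbb E[M(a^*)]\le0$. Markov's inequality gives $\Pr(M(a^*)>H/\beta)\le e^{-H}$. This proves both bounds.

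For the last inequality of the theorem, it suffices to show $s^2L\le m^2\log(2e)$, because $23\sqrt{\log(2e)}<30$. This is immediate for $m\le K/2$. For $m>K/2$, it follows from $d<K/2<m$ and the fact that $y\mapsto y^2\log(eK/y)$ is increasing on $(0,K]$. ∎

## B Proof of Theorem 2

Let $\Gamma$ have density $\frac12y^2e^{-y}$ on $(0,\infty)$, and let $U=e^{-\Gamma}\in(0,1)$. Direct integration gives

$$
\mathbb E[\Gamma]=3,\qquad\mathbb E[\Gamma^{-1}]=\mathbb E[\Gamma^{-2}]=\frac12,\qquad\mathbb E[U]=\frac18.
$$

All our lower bounds rest on the following one-round estimate.

**Lemma 4.** *Let $w,w'\in[1/2,1]^K$ with $w\le w'$, and let $|S|=m$. Let $\nu$ and $\nu'$ be the laws of the feedback for action $S$ when the reward vector is $Uw$ and $Uw'$, respectively. Then*

$$
\mathrm{KL}(\nu\|\nu')\le\frac4m\sum_{i\in S}(w'(i)-w(i))^2.
$$

*Proof.* Let $0<b\le b'$ and $\lambda=\log(b'/b)$. The bijection $z\mapsto-\log(z/b)$ maps $bU$ to $\Gamma$ and $b'U$ to $\Gamma-\lambda$. Using $\log(1+y)\ge y-y^2/2$ for $y\ge0$, the divergence between the two laws satisfies

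$$
\mathrm{KL}(bU\,\|\,b'U)=\mathbb E\left[\lambda-2\log\Big(1+\frac\lambda\Gamma\Big)\right]\le\lambda-2\lambda\,\mathbb E[\Gamma^{-1}]+\lambda^2\,\mathbb E[\Gamma^{-2}]=\frac{\lambda^2}2.\tag{6}
$$

For $i\in S$, let $\rho_i=w(i)/w(S)$ and $\Delta_i=w'(i)/w(i)-1\ge0$. Let $\bar\Delta=\sum_{i\in S}\rho_i\Delta_i$, so that $w'(S)/w(S)=1+\bar\Delta$.

The winner probabilities do not depend on $U$. Under both laws, the sum and the winner are therefore independent, and their divergences add. By (6) and Jensen's inequality, the sum contributes at most

$$
\frac12\log^2(1+\bar\Delta)\le\frac12\sum_{i\in S}\rho_i\Delta_i^2.
$$

The winner contributes

$$
\log(1+\bar\Delta)-\sum_{i\in S}\rho_i\log(1+\Delta_i)\le\frac12\sum_{i\in S}\rho_i\Delta_i^2.
$$

Finally, $\rho_i\Delta_i^2=(w'(i)-w(i))^2/(w(i)w(S))$ and $w(i)w(S)\ge m/4$. ∎

Our adversaries have a common form. Before the game, they draw a hidden variable $\theta$ and, independently, i.i.d. copies $U_1,\dots,U_T$ of $U$. They set $r_t=U_tw_t$, where $w_t\in[1/2,1]^K$ is a function of $\theta$ and $S_1,\dots,S_{t-1}$. A lower bound on an expectation or a probability then also holds for some fixed value of $(\theta,U_1,\dots,U_T)$. If $w_t$ depends only on $\theta$, this value defines an oblivious adversary.

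The divergence between two such models always refers to the laws of the *transcript* $(\theta,S_1,Y_1,\dots,S_T,Y_T)$. Suppose models $P$ and $P'$ have the same learner and the same law of $\theta$, and use weight functions $w_t\le w_t'$. The chain rule and Lemma 4 give

$$
\mathrm{KL}(P\|P')\le\frac4m\,\mathbb E_P\left[\sum_{t=1}^T\sum_{i\in S_t}(w_t'(i)-w_t(i))^2\right].\tag{7}
$$

*Proof of Theorem 2.* **Step 1 (adversary models).** For $\varepsilon\in(0,1/2]$ and $G\subseteq[K]$ with $|G|\le s$, define

$$
(w_G,\ W_t)=\begin{cases}\big(\tfrac12\mathbf 1+\varepsilon\mathbf 1_G,\ \ S_t\big)&\text{if }m\le K/2,\\[2pt]\big(\mathbf 1-\varepsilon\mathbf 1_G,\ \ [K]\setminus S_t\big)&\text{if }m>K/2.\end{cases}
$$

In both cases $|W_t|=s$. With rewards $U_tw_G$, an optimal action contains $G$ in the first case and avoids $G$ in the second. Hence

$$
\mathrm{Reg}_T=\varepsilon\sum_{t=1}^TU_t\,|G\setminus W_t|.\tag{8}
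$$

**Step 2 (regret decomposition).** Set $n=\lceil s/2\rceil$ and $\varepsilon=\min\{\frac12,\frac1{20}\sqrt{KL/T}\}$. Let $\theta=(G,J,\tau)$, where $G$ is a uniform $n$-subset of $[K]$, $J$ is uniform in $G$, and $\tau$ is an independent uniform round. Model $P$ uses the weights $w_G$, and model $Q$ uses $w_{G\setminus\{J\}}$. Let

$$
p=P(J\in W_\tau),\qquad q=Q(J\in W_\tau).
$$

Under $P$, the arm $J$ is uniform in $G$ given $G$ and the actions. Moreover, $U_t$ is independent of $(G,S_t)$. So (8) gives

$$
\mathbb E_P[\mathrm{Reg}_T]=\frac{\varepsilon nT}8(1-p).\tag{9}
$$

Under $Q$, given $G\setminus\{J\}$ and the actions, $J$ is uniform on the remaining $K-n+1\ge3K/4$ arms. Therefore

$$
q\le\frac{4s}{3K}\le\frac23.\tag{10}
$$

**Step 3 (information-theoretic argument).** We show that $p\le5/6$.

If $m\le K/2$, then $w_{G\setminus\{J\}}\le w_G$ and $L<2$. By (7) and (10),

$$
\mathrm{KL}(Q\|P)\le\frac{4\varepsilon^2Tq}m\le\frac{16\varepsilon^2T}{3K}\le\frac L{75}<\frac1{18}.
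$$

Lemma 5 in Appendix D gives $p\le q+1/6\le5/6$.

If $m>K/2$, then $w_G\le w_{G\setminus\{J\}}$, and (7) gives

$$
\kappa:=\mathrm{KL}(P\|Q)\le\frac{4\varepsilon^2T}m\le\frac L{50}.
$$

Suppose that $p>5/6$. By (10), the two bounds of Lemma 5 give

$$
\kappa\ge\frac1{18}\qquad\text{and}\qquad\kappa\ge\frac56\log\frac{3K}{4d}-\log2\ge\frac56L-2.
$$

Then $\frac56L\le\kappa+2\le37\kappa\le\frac{37}{50}L$, a contradiction.

By (9), we conclude that

$$
\mathbb E_P[\mathrm{Reg}_T]\ge\frac{\varepsilon nT}{48}\ge\frac{\Phi(sL)}{1920},
$$

which proves (i). Since $0\le\mathrm{Reg}_T\le\varepsilon nT$, the event $\mathrm{Reg}_T\ge\varepsilon nT/96$ must have probability at least $1/96$. Hence

$$
P\big(\mathrm{Reg}_T\ge\Phi(sL)/3840\big)\ge\frac1{96}>\delta.\tag{11}
$$

**Step 4 (confidence term).** Now set $\varepsilon=\min\{\frac12,\frac1{16}\sqrt{K\log(1/\delta)/(sT)}\}$. We choose a reference model $P_0$ and two disjoint $s$-subsets $G_1,G_2$ as follows.

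- If $m\le K/2$, then $P_0$ uses the weights $\frac12\mathbf 1$. Fix $k=\lfloor K/m\rfloor\ge2$ disjoint $m$-subsets. Let $G_1,G_2$ be the two with the smallest values of $\mathbb E_{P_0}\sum_t|G_j\cap S_t|$. These two values sum to at most $2mT/k\le4m^2T/K$.
- If $m>K/2$, then $G_1,G_2$ are arbitrary and $P_0$ uses the weights $\mathbf 1-\varepsilon\mathbf 1_{G_1\cup G_2}$.

Let $P_j$ use the weights $w_{G_j}$. In both cases, these are obtained by raising $s$ of the reference weights by $\varepsilon$. So (7) gives

$$
\mathrm{KL}(P_0\|P_j)\le\frac{16\varepsilon^2sT}K\le\frac1{16}\log\frac1\delta,\qquad j=1,2.
$$

Let $V_t=Z_t/m$. It is a function of the transcript, and in each model

$$
U_t/2\le V_t\le U_t.\tag{12}
$$

Define the events

$$
\mathcal E_j=\left\{\sum_tV_t\,|G_j\setminus W_t|\ge\frac{e^{-6}sT}4\right\},\qquad j=1,2.
$$

We have $|G_1\setminus W_t|+|G_2\setminus W_t|\ge s$ in every round. So at least one of the two events occurs whenever $\sum_tU_t\ge e^{-6}T$. By Lemma 6, $P_0(\mathcal E_j)\ge1/4$ for some $j$. For this $j$, Lemma 5 gives

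$$
\frac14\log\frac1{P_j(\mathcal E_j)}-\log2\le\frac1{16}\log\frac1\delta.
$$

Thus $P_j(\mathcal E_j)\ge\delta^{1/4}/16>\delta$, where we used $\delta\le1/100$. Under $P_j$, on the event $\mathcal E_j$, (8) and (12) give

$$
\mathrm{Reg}_T\ge\frac{e^{-6}\varepsilon sT}4\ge\frac{e^{-6}}{64}\,\Phi\big(\log\tfrac1\delta\big).\tag{13}
$$

Finally, $\Phi(H+H')\le\sqrt2\max\{\Phi(H),\Phi(H')\}$. Part (ii) follows by using whichever of (11) and (13) gives the larger regret. ∎

## C Proofs of Section 5

*Proof of Theorem 3.* **Upper bound.** As before, we may assume $T>49KH/s$. Lemma 3 gives $\mathrm{Reg}_T\le23\Phi(H)+M^*$, where $M^*=\max_{a\in\mathcal A}M(a)$. Moreover,

$$
\mathbb E[e^{\beta M^*}]\le|\mathcal A|\le\binom Ks\le e^{sL'}.
$$

For $H=sL'$, Jensen's inequality gives $\mathbb E[M^*]\le H/\beta$. For $H=H_\delta$, Markov's inequality gives $\Pr(M^*>H/\beta)\le\delta$. Since $H/\beta\le3\Phi(H)$, part (i) follows.

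**Lower bound.** It suffices to force regret $\Omega(\Phi(sL'))$ both in expectation and with probability at least $1/96$. The confidence term then follows from (13), as in Appendix B.

Let $\Lambda=\log(K/m)$. If $m>K/2$, or $\Lambda<22$, or $T\le K$, then $\Phi(sL')\le\sqrt{23}\,\Phi(sL)$. In these cases, Theorem 2(i) and (11) suffice. We therefore assume $\Lambda\ge22$ and $T>K$, so that $s=m$. The argument below adapts that of Bacchiocchi et al. (2026).

*Step 1 (adversary models).* Set

$$
n=\big\lceil\sqrt{mK}\big\rceil\le2\sqrt{mK},\qquad N=\left\lceil\frac{4mT}K\right\rceil\le\frac{5mT}K,\qquad\varepsilon=\min\left\{\frac12,\frac1{40}\sqrt{\frac{K\Lambda}T}\right\}.
$$

Let $A_t$ be the set of arms played fewer than $N$ times before round $t$, and let $A=A_{T+1}$. Then $A\subseteq A_t$ for all $t$, and $|A|\ge K-mT/N\ge3K/4$.

Let $\theta=(G,J)$, where $G$ is a uniform $n$-subset and $J$ is uniform in $G$. Write $G^-=G\setminus\{J\}$. Model $P$ uses $w_t=\frac12\mathbf 1+\varepsilon\mathbf 1_{G\cap A_t}$. Model $Q$ uses the same rule with $G^-$ in place of $G$.

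The two rules differ only on $J$, and only until it has been played $N$ times. By (7),

$$
\mathrm{KL}(Q\|P)\le\frac{4\varepsilon^2N}m\le\frac\Lambda{80}.
$$

*Step 2 (many good arms keep their advantage).* Define the events

$$
\mathcal B=\{|A\cap G^-|<m\},\qquad\mathcal E=\mathcal B\cap\{J\in A\}.
$$

Under $Q$, given $G^-$ and the actions, $J$ is uniform outside $G^-$. On $\mathcal B$ we have $|A\setminus G^-|\ge3K/4-m\ge K/2$. Hence $Q(\mathcal E)\ge Q(\mathcal B)/2$.

Under $P$, given $G$ and the actions, $J$ is uniform in $G$. The event $\mathcal E$ implies that $|A\cap G|\le m$ and $J\in A$. Hence $P(\mathcal E)\le m/n\le e^{-\Lambda/2}$.

Lemma 5 now gives $Q(\mathcal B)\Lambda/4\le\Lambda/80+\log2$. Since $\Lambda\ge22$, we obtain $Q(\mathcal B)\le1/4$.

*Step 3 (regret lower bound).* Consider model $Q$. The baseline reward $U_t/2$ cancels in the regret. Above this baseline, the learner earns at most $\varepsilon nN$, where

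$$
nN\le10e^{-11}mT\le\frac{e^{-6}mT}8.
$$

Outside $\mathcal B$, an $m$-subset of $A\cap G^-$ earns $\varepsilon m\sum_tU_t$ above the baseline. Therefore

$$
\mathrm{Reg}_T\ge\varepsilon m\left(\mathbb I\{\mathcal B^c\}\sum_tU_t-\frac{e^{-6}T}8\right).
$$

By Step 2 and Lemma 6, the events $\mathcal B^c$ and $\sum_tU_t\ge e^{-6}T$ hold together with probability at least $1/4$. Thus

$$
Q\Big(\mathrm{Reg}_T\ge\tfrac78e^{-6}\varepsilon mT\Big)\ge\frac14,\qquad\mathbb E_Q[\mathrm{Reg}_T]\ge\tfrac18e^{-6}\varepsilon mT.
$$

Since $L'=1+\Lambda\le2\Lambda$, we have $\varepsilon mT\ge\Phi(sL')/60$, which completes the proof. ∎

*Proof of Theorem 4.* With $Z_t=m\,r_t(I_t)$ and $I_t$ uniform on $S_t$, both properties in (1) hold. So all the upper bounds carry over.

The lower bounds use the feedback only through (12) and Lemma 4. Inequality (12) holds because $V_t=U_tw_t(I_t)$. As for Lemma 4, the index has the same law under both models and is independent of $U$. The chain rule and (6) then give

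$$
\mathrm{KL}(\nu\|\nu')\le\frac1{2m}\sum_{i\in S}\log^2\frac{w'(i)}{w(i)}\le\frac2m\sum_{i\in S}(w'(i)-w(i))^2.
$$

So Lemma 4 also holds for this feedback. ∎

## D Auxiliary Lemmas

**Lemma 5.** *Let $P,Q$ be probability measures, and let $p=P(\mathcal E)$ and $q=Q(\mathcal E)$ for an event $\mathcal E$. Then*

$$
\mathrm{KL}(P\|Q)\ge2(p-q)^2\qquad\text{and}\qquad\mathrm{KL}(P\|Q)\ge p\log\frac1q-\log2.
$$

*Proof.* The first bound is Pinsker's inequality. For the second, data processing gives

$$
\mathrm{KL}(P\|Q)\ge p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
$$

We drop the non-negative term $(1-p)\log\frac1{1-q}$ and bound the binary entropy of $p$ by $\log2$. ∎

**Lemma 6.** *For i.i.d. copies $U_t=e^{-\Gamma_t}$ of $U$, we have $\Pr\big(\sum_{t=1}^TU_t\ge e^{-6}T\big)\ge1/2$.*

*Proof.* Let $\bar\Gamma=\frac1T\sum_t\Gamma_t$. Jensen's inequality gives $\frac1T\sum_tU_t\ge e^{-\bar\Gamma}$. Since $\mathbb E[\bar\Gamma]=3$, Markov's inequality gives $\Pr(\bar\Gamma>6)\le1/2$. ∎
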